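# Universality of Clustered Hessians: One Stray Eigenvalue Removes the Conjugate Gradient Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradients minimize a quadratic quickly when its Hessian has a few tight eigenvalue clusters, even if the condition number $\kappa$ is large. We ask whether the same holds for a nonquadratic function whose Hessian has a few tight clusters at every point, and show that it does not. Suppose that all Hessian eigenvalues but one lie in two fixed, arbitrarily narrow bands. Every randomized algorithm still needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ queries, even if each query returns derivatives of all orders. This matches accelerated gradient descent. The bound follows from a universality theorem: functions with this spectrum approximate every smooth strongly convex function uniformly in $C^1$, and reproduce any finite set of its values and gradients exactly. Our main tool is a convex integration scheme that separates all Hessian eigenvalues of a convex function at every point.

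## 1 Introduction

The eigenvalues of the Hessian are the usual explanation for why an optimization problem is easy or hard. In machine learning they are routinely measured, and they often form a bulk with a few outliers (Sagun et al., 2017; Ghorbani et al., 2019). Formally, we wish to solve

$$
\min_{x\in\mathbb R^d} f(x),\qquad \mu I\preceq\nabla^2f(x)\preceq LI, \tag{1.1}
$$

to relative accuracy $\epsilon$, using as few evaluations of $f$ and its derivatives as possible.

Two classical theories describe this cost. The first covers all of (1.1) and uses only the ratio $\kappa=L/\mu$. In high dimension, $\Theta(\sqrt\kappa\log(1/\epsilon))$ gradients are necessary and sufficient (Nemirovski and Yudin, 1983; Nesterov, 2004).

The second covers only quadratics and uses the whole spectrum. Conjugate gradients terminate in three steps if there are three distinct eigenvalues, and remain fast if these widen into clusters (Hestenes and Stiefel, 1952; Axelsson and Lindskog, 1986). The method does not need to know where the clusters lie.

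**Clusters beyond quadratics.** Kelner et al. (2022) asked whether this phenomenon has a nonquadratic analogue. They proved one for sums of well-conditioned functions on mutually orthogonal subspaces, and left more general classes open. Oymak (2021) allowed weak coupling between two fixed subspaces and asked how far that condition can be relaxed. Both results restrict the eigenvectors of the Hessian, which play no role in the quadratic theory. We settle the purely spectral form of the question:

> *If $\nabla^2f(x)$ has only a few tight eigenvalue clusters at every $x$, can $f$ be minimized faster than a general function with the same condition number?*

The answer is no. It is already no for three clusters, two of which are fixed and known, while the third is a single eigenvalue.

**Our contributions.**

1. **A tight lower bound.** Let all Hessian eigenvalues but one lie within $\eta$ of $\mu$ or $L$. However small $\eta>0$ is, the query complexity is $\Theta(\sqrt\kappa\log(1/\epsilon))$. The lower bound allows randomization and derivatives of all orders (Theorem 4.1).

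2. **A universality theorem.** In every dimension, these functions approximate all of (1.1) in $C^1$ and interpolate all of its finite first-order data (Theorem 4.2 and Corollary 4.3). Thus every bad finite run of a deterministic first-order method also occurs on a function with clustered Hessians.

3. **Eigenvalue separation.** An arbitrarily $C^1$-small perturbation of a smooth strongly convex function can preserve convexity and make all ratios of consecutive Hessian eigenvalues arbitrarily large, everywhere (Proposition 4.4).

We also verify that the stray eigenvalue is needed. Without it, the dependence on $\kappa$ is at most logarithmic (Proposition 4.7).

## 2 Related Work

We first describe the known benefits of spectral structure, and then the constructions that our proof builds on.

### 2.1 Methods That Exploit the Spectrum

**Cyclical and multiscale steps.** Oymak (2021) interleaves large and small gradient steps to obtain logarithmic dependence on $\kappa$ for bimodal spectra. Kelner et al. (2022) treat orthogonal sums with component condition numbers $\kappa_i$ and obtain the nearly optimal complexity $\widetilde O(\prod_i\sqrt{\kappa_i})$. They also show that the speedup is lost for nonorthogonal sums, a class defined with no clustering condition on the spectrum of the sum. He et al. (2024) allow small cross terms in a fixed orthogonal splitting. Goujaud et al. (2022) derive optimal cyclical rates for quadratics, with local guarantees for other functions.

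**Spectral preconditioning.** Doikov et al. (2024) remove the effect of the largest eigenvalues by estimating their eigenvectors. Their bounds depend on a Hessian Lipschitz or quasi-self-concordance constant.

### 2.2 Methods for Constructing Hard Functions

**Chains.** Appendix C starts from Nesterov's (2004) chain. We flatten its links near zero and rotate it at random, following Woodworth and Srebro (2016). Arjevani and Shamir (2017) use flattening against second-order methods. These hard functions are not required to have clustered spectra.

**Interpolation.** Taylor et al. (2017) characterize the finite first-order data of smooth strongly convex functions. We use their reduction, by conjugation and subtraction of quadratics, to unrestricted convex functions. Related piecewise quadratic functions give exact lower bounds (Drori, 2017; Drori and Taylor, 2022). A piecewise quadratic can have spectrum $\{\mu,L\}$ *almost* everywhere, but smoothing it can put every eigenvalue in the gap (Example 4.6).

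**Convex integration.** Adding waves of rapidly increasing frequency is the method of Nash (1954), Kuiper (1955) and Gromov (1986). Correctors, and a lattice partition of unity whose parity classes carry different frequencies, appear in De Lellis and Székelyhidi (2013). Liu and Malý (2016) construct strictly convex functions whose Hessians are degenerate almost everywhere. We need a smooth function that satisfies the spectral condition at every point.

## 3 Setting

Fix real numbers $\mu<L$. Let $\mathcal F_{\mu,L}$ consist of the functions $f:\mathbb R^d\to\mathbb R$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. When $\mu>0$, these are the $L$-smooth, $\mu$-strongly convex functions, and we write $\kappa=L/\mu$.

**Definition 3.1 (Two bands with stray eigenvalues).** For $\eta>0$, the class $\mathcal S^1_\eta$ consists of the $f\in C^\infty(\mathbb R^d)$ such that, at every $x$:

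- (i) all eigenvalues of $\nabla^2f(x)$ lie in $[\mu-\eta,L+\eta]$;
- (ii) at most one of them, counted with multiplicity, lies in $(\mu+\eta,L-\eta)$.

We call such an eigenvalue *stray*. The subclass $\mathcal S^0_\eta$ allows none.

A *first-order query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *full query* returns the value and all derivatives at $x$. Algorithms may query any point and perform arbitrary measurable computations.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We set $\|u\|_{C^1}=\sup_x\max\{|u(x)|,\|\nabla u(x)\|\}$. The open ball is $\mathbb B(x,r)$, the minimizer of the objective is $x_\star$, and $[j]=\{1,\dots,j\}$. For $S\subseteq[d]$, the matrix $E_S$ is the principal submatrix of $E$ on $S$. The elementary symmetric polynomials are $e_0=1,e_1,\dots,e_d$.

## 4 Construction and Main Result

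Our hard functions come from repeatedly adding small, fast waves to a given convex function. Algorithm 1 summarizes the procedure.

> **Algorithm 1: Eigenvalue Separation**
>
> 1. **Input:** a smooth strongly convex $g$, a number of sweeps $J$, an amplitude $\delta$, and a diagonal matrix $D_0$ with widely separated positive entries.
> 2. Set $B(x)=(\nabla^2g(x))^{1/2}$ and $G(x)=B(x)^{-1}D_0B(x)^{-1}$. Keep $G$ fixed from now on.
> 3. **For** each of the $J$ sweeps, and **for** $k=1,\dots,d-1$:
>    - Let $z=(1,\dots,1)$, and let $\sigma$ be $z$ with its last $d-k$ signs flipped.
>    - Form waves $u_1$ in the directions $Bz$ and $B\sigma$, and a corrector $u_2$, as in (B.3).
>    - Replace $g$ by $g+\delta u_1+\delta^2u_2$.
>    - Update $B$ so that $BB^\top=\nabla^2g$ and $B^\top GB$ is diagonal.
> 4. **Return** $g$.

The consequence for optimization is the following.

**Theorem 4.1 (Lower bound).** *Let $\mu>0$, $\kappa\ge64$, $0<\eta\le\mu/2$ and $N\ge1$. For every sufficiently large $d$, there is a distribution over functions in $\mathcal S^1_\eta$, all with $x_\star\ne0$, such that the output $\hat x$ of any randomized algorithm making $N$ full queries satisfies*

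$$
\|\hat x-x_\star\|\ \ge\ \frac12\left(1-\frac4{\sqrt\kappa}\right)^N\|x_\star\|
$$

*with probability at least $0.99$.*

Since $\mathcal S^1_\eta\subseteq\mathcal F_{\mu-\eta,L+\eta}$, restarted accelerated gradient descent gives a matching upper bound. The dimension-free complexity of reaching $\|\hat x-x_\star\|\le\epsilon\|x_\star\|$ is therefore $\Theta(\sqrt\kappa\log(1/\epsilon))$ for all $\epsilon\le1/4$.

Theorem 4.1 rests on a local transformation that applies to every function in $\mathcal F_{\mu,L}$.

**Theorem 4.2 (Universality).** *Fix $d\ge1$, real $\mu<L$, and $\eta,\epsilon,\rho>0$. There is a map $\mathcal T:\mathcal F_{\mu,L}\to\mathcal S^1_\eta$ such that:*

- *(i) $\|\mathcal Tf-f\|_{C^1}\le\epsilon$ for every $f$;*
- *(ii) if $f_1=f_2$ on $\mathbb B(x,\rho)$, then $\mathcal Tf_1=\mathcal Tf_2$ on a neighborhood of $x$.*

**Corollary 4.3 (Exact interpolation).** *For every $f\in\mathcal F_{\mu,L}$, every finite $X\subset\mathbb R^d$ and all $\eta,\epsilon>0$, there is $\tilde f\in\mathcal S^1_\eta$ with $\|\tilde f-f\|_{C^1}\le\epsilon$ whose values and gradients on $X$ equal those of $f$.*

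*In particular, suppose $\mu>\eta$ and a deterministic algorithm stops after finitely many first-order queries to $f$. Then some $\tilde f\in\mathcal S^1_\eta$ gives the same queries, answers and output, and has the same minimizer and the same optimality gap at the output.*

The main technical statement describes what Algorithm 1 achieves. Call a family of smooth matrix fields on $\mathbb R^d$ *tame* if, for each $m\ge0$, their derivatives of order $m$ are bounded uniformly over $\mathbb R^d$ and over the family. Say that a map has *range* $r$ if, for all $x$ and $s>0$, inputs that agree on $\mathbb B(x,s+r)$ give outputs that agree on $\mathbb B(x,s)$.

**Proposition 4.4 (Separation).** *Let $\mathcal G$ be a family of smooth functions whose Hessians are tame and satisfy $\nabla^2g\succeq\theta I$ for a common $\theta>0$. For all $R,\epsilon,r>0$, there is a map $g\mapsto\tilde g$ on $\mathcal G$, of range $r$, with the following properties. The function $\tilde g$ is smooth and $\|\tilde g-g\|_{C^1}\le\epsilon$. At every point, the eigenvalues $\xi_1\ge\dots\ge\xi_d$ of $\nabla^2\tilde g$ are positive and satisfy*

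$$
\xi_j\ge R\,\xi_{j+1}\qquad(1\le j<d).
$$

Two examples put these statements in context.

**Example 4.5 (Every Newton system is easy).** Let $f\in\mathcal S^1_\eta$ with $0<\eta<\mu$. Let $\zeta$ be the stray eigenvalue of $\nabla^2f(x)$, or $\zeta=L$ if there is none. The polynomial $(1-\lambda/\mu)(1-\lambda/\zeta)(1-\lambda/L)$ vanishes at $\zeta$. Its modulus is at most $\eta/\mu$ on the lower band and at most $\kappa\eta/\mu$ on the upper band. Three conjugate gradient steps thus multiply the energy-norm error of the Newton system by at most $\kappa\eta/\mu$. Theorem 4.1 holds however small this factor is.

**Example 4.6 (Smoothing is not enough).** The function $\frac\mu2\|x\|^2+\frac{L-\mu}2\sum_i(x_i)_+^2$ has Hessian spectrum in $\{\mu,L\}$ almost everywhere. After convolution with any even mollifier, its Hessian at the origin is $\frac{\mu+L}2I$. For small $\eta$, all $d$ eigenvalues are then stray.

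Finally, the one stray eigenvalue in Theorem 4.1 cannot be removed.

**Proposition 4.7 (No stray eigenvalue).** *Let $0<\eta\le\mu/2$ and $\epsilon\le1/2$. On $\mathcal S^0_\eta$, gradient descent with two step sizes reduces the distance to the minimizer by a factor $\epsilon$ in $O(\log(2\kappa)\log(1/\epsilon))$ steps.*

## 5 Proof Overview

The proof has four stages. Appendices A–C give the details, and Appendix D proves Proposition 4.7.

1. **Send the bands to $0$ and $\infty$.** After subtracting a quadratic and rescaling, $f$ is the Moreau envelope of a convex function $g$. Very small Hessian eigenvalues of $g$ correspond to the lower band, and very large ones to the upper band. If consecutive eigenvalues have large ratios, at most one falls in between.

2. **Obtain an initial separation by changing the metric.** We measure eigenvalues relative to a matrix field $G(x)$, chosen so that they start out widely separated. Returning to the Euclidean metric costs only the condition number of $G$. The next stage produces unbounded separation with $G$ fixed, so this cost is harmless.

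3. **Increase the separation with waves.** In a suitable frame, a wave perturbs the Hessian by a multiple of $\sigma\sigma^\top$, for a sign vector $\sigma$. This matrix has constant diagonal, so to first order it multiplies all eigenvalues by the same factor. To second order it pushes them apart. A single wave gains nothing where it vanishes. We therefore use two waves, with amplitudes $s$ and $t$, and a corrector that changes the gain in a chosen ratio to
$$
s^2+t^2+\tfrac12(s^2-1)(t^2-1)=\tfrac12(s^2+1)(t^2+1)\ \ge\ \tfrac12 .
$$
The other ratios lose almost nothing, so we can treat them in turn.

4. **Transfer a hard instance.** All these operations are local. A full query to $\mathcal Tf$ thus reveals no more than the restriction of $f$ to a small ball. For a randomly rotated chain with flattened links, each such ball reveals at most one new direction.

## 6 Discussion

**Interpretation of the bounds.** Table 1 compares the classes when the bands are very narrow. One additional eigenvalue costs a constant factor for quadratics. For general functions it raises the dependence on $\kappa$ from at most $\log\kappa$ to $\sqrt\kappa$.

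| Spectrum at each point | Quadratics | General functions |
|---|---|---|
| Anywhere in $[\mu,L]$ | $O(\sqrt\kappa\log\frac1\epsilon)$ | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ |
| Two bands | $O(\log\frac1\epsilon)$ | $O(\log\kappa\,\log\frac1\epsilon)$ |
| Two bands and one eigenvalue | $O(\log\frac1\epsilon)$ | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ **(Theorem 4.1)** |

*Table 1: Dimension-free query complexity, for $\eta/\mu$ sufficiently small in terms of $\kappa$.*

**Consequences for particular methods.** Corollary 4.3 loses no constants and keeps the dimension fixed. Any worst-case guarantee on $\mathcal S^1_\eta$ for a finite run of nonlinear conjugate gradients, L-BFGS or a cyclical schedule therefore holds on all of $\mathcal F_{\mu,L}$. The interpolation statement also allows $\mu=-L$. Hence the deterministic $\Omega(\epsilon^{-2})$ lower bound for finding stationary points (Carmon et al., 2020) persists when all Hessian eigenvalues but one are close to $\pm L$.

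**Higher derivatives.** Like (1.1), our class places no bound on third derivatives. The hard functions have finite but very large third derivatives, and they depend on $N$. There is thus no conflict with the local convergence of Newton's method, or with rates that involve a Hessian Lipschitz constant.

**Summary.** A few tight clusters at each point do not imply fast optimization. A guarantee needs more information, such as fixed locations for all clusters, stable eigenspaces, or a bound on how fast the Hessian changes.

## 7 Conclusions

Two narrow bands and one stray eigenvalue suffice to reproduce the first-order behavior of every smooth strongly convex function. The benefit of clustering for quadratics therefore does not extend to functions whose Hessians are merely clustered at each point. On this class, accelerated gradient descent is optimal up to constants, even among randomized methods of arbitrary order.

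## 8 Future Work

We have not optimized the frequencies in Algorithm 1. It would be useful to know how large the Hessian Lipschitz constant must be, relative to $\mu/\|x_\star\|$, for Theorem 4.1 to hold. Our construction also needs $\eta>0$, and it does not address bands of width exactly zero.

## References

- Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.
- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. De Lellis and L. Székelyhidi. Dissipative continuous Euler flows. *Invent. Math.*, 2013.
- N. Doikov, S. Stich and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
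- C. Dolph. Nonlinear integral equations of the Hammerstein type. *Trans. AMS*, 1949.
- Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
- Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- J. He, L. Liu and Y.-H. R. Tsai. Data-induced multiscale losses and efficient multirate gradient descent schemes. arXiv:2402.03021, 2024.
- M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. COLT, 2022. arXiv:2111.03137.
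- N. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.*, 1955.
- Z. Liu and J. Malý. A strictly convex Sobolev function with null Hessian minors. *Calc. Var. PDE*, 2016.
- J. Nash. $C^1$ isometric imbeddings. *Ann. Math.*, 1954.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Oymak. Provable super-convergence with a large cyclical learning rate. arXiv:2102.10734, 2021.
- L. Sagun, U. Evci, V. U. Güney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

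## Appendix A: Analysis

We first state the effect of one iteration of Algorithm 1 and deduce Proposition 4.4. We then pass from separated eigenvalues to two bands.

### A.1 Separating the Eigenvalues

**Definition A.1 (Framed function).** A *framed function* is a triple $(g,G,B)$. Here $g$ is a smooth function, $G$ is a smooth field of positive definite matrices, and $B$ is a smooth field of invertible matrices, with

$$
\nabla^2g=BB^\top,\qquad B^\top GB=D=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d>0 .
$$

A family of framed functions is tame if $B$, $B^{-1}$, $G$ and $G^{-1}$ are tame.

We measure separation by

$$
\nu_j=\log\frac{e_j(\lambda)^2}{e_{j-1}(\lambda)\,e_{j+1}(\lambda)},\qquad 1\le j<d .
$$

Since $\lambda_1\cdots\lambda_j\le e_j(\lambda)\le2^d\lambda_1\cdots\lambda_j$, we have

$$
\left|\nu_j-\log(\lambda_j/\lambda_{j+1})\right|\le2d. \tag{A.1}
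$$

**Lemma A.2 (One iteration).** *There are $\Gamma\ge5$ and $\delta\in(0,1)$, depending only on $d$, with the following property. Take a tame family of framed functions with $\lambda_j\ge\Gamma\lambda_{j+1}$ everywhere for all $j<d$. Fix $k\in[d-1]$ and $\tau>0$. Then there is a map $(g,G,B)\mapsto(g',G,B')$ of range $\tau$, whose outputs form a tame family of framed functions, such that $\|g'-g\|_{C^1}\le\tau$ and, at every point,*

$$
\nu_j'\ \ge\ \nu_j+\delta^2\left(\frac12\mathbf 1\{j=k\}-\frac1{4d}\right)\qquad(1\le j<d).
$$

*Proof.* See Appendix B. ∎

*Proof of Proposition 4.4.* For $d=1$, take $\tilde g=g$. Otherwise, let $D_0$ be a positive diagonal matrix whose consecutive entries decrease by the factor $\Gamma e^{4d+1}$. Frame each $g\in\mathcal G$ by

$$
B=(\nabla^2g)^{1/2},\qquad G=B^{-1}D_0B^{-1}.
$$

The Hessians are tame and their spectra lie in a fixed compact subset of $(0,\infty)$, so this framed family is tame. The frame at $x$ depends only on $\nabla^2g(x)$. By (A.1), initially $\nu_j\ge\log\Gamma+2d+1$.

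A sweep applies Lemma A.2 for $k=1,\dots,d-1$. During a sweep, no $\nu_j$ falls more than $\delta^2/4<1$ below its value at the start of that sweep. By (A.1), the hypothesis $\lambda_j\ge\Gamma\lambda_{j+1}$ therefore remains valid. At the end of the sweep, every $\nu_j$ has increased by at least $\delta^2/4$. After $J$ sweeps, (A.1) gives $\lambda_j/\lambda_{j+1}\ge e^{J\delta^2/4}$.

The field $G$ never changes. Its condition number is bounded by some $Q$ that is independent of $x$, $g$ and $J$. The final Hessian $BB^\top$ has the same eigenvalues $\xi_j$ as $B^\top B$, and

$$
\lambda_{\min}(G)\,B^\top B\preceq D\preceq\lambda_{\max}(G)\,B^\top B .
$$

Hence $\xi_j/\xi_{j+1}\ge e^{J\delta^2/4}/Q$. Choose $J$ so that this is at least $R$, and use $\tau=\min\{\epsilon,r\}/(Jd)$ in every iteration. Ranges and $C^1$ errors add under composition, which gives the remaining claims. ∎

### A.2 From Separation to Two Bands

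*Proof of Theorem 4.2.* Let $\bar f$ be the convolution of $f$ with a fixed even, nonnegative mollifier of radius $\rho_0\le\rho/2$. With $\Lambda=\max\{|\mu|,|L|\}$, we have $|\bar f-f|\le\Lambda\rho_0^2/2$ and $\|\nabla\bar f-\nabla f\|\le\Lambda\rho_0$. Choose $\rho_0$ so that both bounds are at most $\epsilon/2$. The functions $\bar f$ lie in $\mathcal F_{\mu,L}$, and their Hessians form a tame family.

**Removing the Moreau envelope.** Put $\ell=L-\mu+2\eta$ and $\theta=\eta/\ell$. Define

$$
\varphi(x)=\frac1\ell\left(\bar f(x)-\frac{\mu-\eta}2\|x\|^2\right),\qquad
g(y)=\max_x\left\{\varphi(x)-\frac12\|x-y\|^2\right\}.
$$

Then $\theta I\preceq\nabla^2\varphi\preceq(1-\theta)I$. The map $Y(x)=x-\nabla\varphi(x)$ is therefore a $1$-Lipschitz diffeomorphism with a $1/\theta$-Lipschitz inverse. The maximum defining $g(y)$ is attained at $x=Y^{-1}(y)$, where

$$
\nabla g(y)=\nabla\varphi(x),\qquad \nabla^2g(y)=\nabla^2\varphi(x)\big(I-\nabla^2\varphi(x)\big)^{-1}.
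$$

These Hessians are tame and at least $\theta I$. Moreover, $\varphi(x)=\min_y\{g(y)+\frac12\|x-y\|^2\}$, with minimizer $Y(x)$.

**Separating and restoring the envelope.** Apply Proposition 4.4 with $R=\theta^{-2}$, range $\theta\rho/4$ and error $\epsilon'=\min\{\epsilon/(2\ell),\theta\rho/8\}$. Set

$$
\tilde\varphi(x)=\min_y\left\{\tilde g(y)+\frac12\|x-y\|^2\right\},\qquad
\mathcal Tf(x)=\frac{\mu-\eta}2\|x\|^2+\ell\,\tilde\varphi(x).
$$

The minimizer $\tilde Y(x)$ is the inverse of the diffeomorphism $y\mapsto y+\nabla\tilde g(y)$. So $\tilde\varphi$ is smooth, with

$$
\nabla\tilde\varphi(x)=x-\tilde Y(x),\qquad \nabla^2\tilde\varphi(x)=H(I+H)^{-1},\qquad H=\nabla^2\tilde g(\tilde Y(x)).
$$

**The spectrum.** An eigenvalue $\xi>0$ of $H$ gives the eigenvalue $\mu-\eta+\ell\xi/(1+\xi)$ of $\nabla^2\mathcal Tf(x)$. This lies in $[\mu-\eta,L+\eta]$. It is at most $\mu$ if $\xi\le\theta$, and at least $L$ if $\xi\ge1/\theta$. By the choice of $R$, at most one $\xi$ lies in $(\theta,1/\theta)$. Thus $\mathcal Tf\in\mathcal S^1_\eta$.

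**Approximation.** Clearly $|\tilde\varphi-\varphi|\le\epsilon'$. The objective defining $\tilde\varphi(x)$ is $1$-strongly convex, and its gradient at $Y(x)$ has norm at most $\epsilon'$. Hence

$$
\|\nabla\tilde\varphi(x)-\nabla\varphi(x)\|=\|\tilde Y(x)-Y(x)\|\le\epsilon' .
$$

This proves (i).

**Locality.** Suppose $f_1=f_2$ on $\mathbb B(x,\rho)$. Then $\varphi_1=\varphi_2$ on $\mathbb B(x,\rho/2)$. Write $y_0=Y_1(x)=Y_2(x)$. Both inverse maps $Y_i^{-1}$ send $\mathbb B(y_0,\theta\rho/2)$ into $\mathbb B(x,\rho/2)$, so $g_1=g_2$ on the former ball. Consequently $\tilde g_1=\tilde g_2$ on $\mathbb B(y_0,\theta\rho/4)$.

For $x'\in\mathbb B(x,\theta\rho/8)$, both minimizers $\tilde Y_i(x')$ lie in this last ball. Therefore $\tilde\varphi_1(x')=\tilde\varphi_2(x')$, which proves (ii). ∎

*Proof of Corollary 4.3.* Choose smooth functions $\beta_v$, for $v\in X$, with disjoint compact supports and with $\beta_v=1$ near $v$. Apply Theorem 4.2 with parameters $\eta/2$ and $\epsilon'$. Write $r=f-\mathcal Tf$ and set

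$$
\tilde f(x)=\mathcal Tf(x)+\sum_{v\in X}\beta_v(x)\big(r(v)+\langle\nabla r(v),x-v\rangle\big).
$$

This function has the required values and gradients. The sum and its first two derivatives are bounded by $C_X\epsilon'$, where $C_X$ does not depend on $\epsilon'$. For small $\epsilon'$, we get $\|\tilde f-f\|_{C^1}\le\epsilon$, and Weyl's inequality gives $\tilde f\in\mathcal S^1_\eta$.

For the second claim, let $X$ contain the queries, the output and the minimizer of $f$. The two runs coincide by induction on the queries. The function $\tilde f$ is strongly convex, and its gradient vanishes at the minimizer of $f$. ∎

## Appendix B: Proof of Lemma A.2

In this appendix, constants in $O(\cdot)$ depend only on $d$. We write $C_*$ for constants that may also depend on the tameness bounds of the input family. Neither kind depends on the mesh size $h$ or the frequency $K$ introduced below.

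Let $z=(1,\dots,1)$. Let $\sigma_i=1$ for $i\le k$ and $\sigma_i=-1$ for $i>k$.

**The waves.** Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{\alpha\in\mathbb Z^d}\chi(x-\alpha)^2=1$, and set $\chi_\alpha(x)=\chi(x/h-\alpha)$. Number the residue classes of $\mathbb Z^d$ modulo $2$ from $1$ to $2^d$, and let $c_\alpha$ be the number of the class of $\alpha$.

At most $2^d$ of the $\chi_\alpha$ are nonzero at any point. If $\alpha\ne\beta$ and $\chi_\alpha\chi_\beta\not\equiv0$, then $\|\alpha-\beta\|_\infty=1$, so $c_\alpha\ne c_\beta$.

Define the linear phases

$$
a_\alpha(x)=c_\alpha K\langle B(h\alpha)z,x\rangle,\qquad
b_\alpha(x)=c_\alpha K\langle B(h\alpha)\sigma,x\rangle,
$$

and the functions

$$
s=\sqrt2\sum_\alpha\chi_\alpha\cos a_\alpha,\qquad
t=\sqrt2\sum_\alpha\chi_\alpha\cos b_\alpha .
$$

On the support of $\chi_\alpha$, tameness gives $\|B(x)^{-1}B(h\alpha)-I\|\le C_*h$. So $K^{-1}B^{-1}\nabla a_\alpha$ is within $C_*h$ of $c_\alpha z$ there, and $K^{-1}B^{-1}\nabla b_\alpha$ is within $C_*h$ of $c_\alpha\sigma$.

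**The corrector.** Put

$$
w=(4k-2)\,st+\tfrac12(s^2-1)(t^2-1).
$$

Because $\sum_\alpha\chi_\alpha^2=1$,

$$
s^2-1=\sum_\alpha\chi_\alpha^2\cos2a_\alpha+\sum_{\alpha\ne\beta}\chi_\alpha\chi_\beta\big[\cos(a_\alpha+a_\beta)+\cos(a_\alpha-a_\beta)\big],
$$

where the second sum is over ordered pairs. In each term that is not identically zero, the corresponding integer $2c_\alpha$ or $c_\alpha\pm c_\beta$ is nonzero. The same holds for $t^2-1$. Expanding the products of cosines in $w$ therefore gives

$$
w=\sum_\iota A_\iota\cos\vartheta_\iota, \tag{B.1}
$$

with $O(1)$ nonzero terms near each point. Each $A_\iota$ is an $O(1)$ constant times a product of at most four cutoffs, and each $\vartheta_\iota$ is linear. On the support of $A_\iota$,

$$
\big\|K^{-1}B^{-1}\nabla\vartheta_\iota-(m_\iota z+n_\iota\sigma)\big\|\le C_*h, \tag{B.2}
$$

where $m_\iota$ and $n_\iota$ are **both nonzero** integers of modulus at most $2^{d+1}$.

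We may thus define

$$
u_1=-\sqrt2\sum_\alpha\frac{\chi_\alpha(\cos a_\alpha+\cos b_\alpha)}{c_\alpha^2K^2},\qquad
u_2=-\sum_\iota\frac{A_\iota\cos\vartheta_\iota}{4m_\iota n_\iota K^2}, \tag{B.3}
$$

and set $g'=g+\delta u_1+\delta^2u_2$.

**The new Hessian.** Define

$$
E^{(1)}=s\,zz^\top+t\,\sigma\sigma^\top,\qquad
E^{(2)}=\sum_\iota\frac{A_\iota\cos\vartheta_\iota}{4m_\iota n_\iota}\,(m_\iota z+n_\iota\sigma)(m_\iota z+n_\iota\sigma)^\top .
$$

Both have norm $O(1)$. Differentiate (B.3) twice, with $h\le1$ and $hK\ge1$. Terms in which a derivative falls on a cutoff are bounded by $C_*/(hK)$. For the other terms, use (B.2) and the corresponding estimates for $a_\alpha$ and $b_\alpha$. This gives

$$
\big\|B^{-1}(\nabla^2u_i)B^{-\top}-E^{(i)}\big\|\le C_*\left(h+\frac1{hK}\right),\qquad
\|u_i\|_{C^1}\le\frac{C_*}K\qquad(i=1,2).
$$

Given $\delta$, choose $h\le\tau/\sqrt d$ small and then $K$ large, using the same values for the whole family. We can ensure that $\|g'-g\|_{C^1}\le\tau$ and

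$$
\nabla^2g'=B(I+E)B^\top,\qquad \big\|E-\delta E^{(1)}-\delta^2E^{(2)}\big\|\le\delta^3 . \tag{B.4}
$$

The symmetric field $E$ is tame. If $\delta$ is small enough in terms of $d$, then $\|E\|\le1/5$.

**The new frame.** Consider all pairs $(D,E)$ in which $D$ is positive diagonal with $D_{jj}>4D_{j+1,j+1}$, and $E$ is symmetric with $\|E\|<1/4$. They form an open convex set. On this set, the matrix

$$
M(D,E)=(I+E)^{1/2}D(I+E)^{1/2}
$$

has the same eigenvalues as $D^{1/2}(I+E)D^{1/2}$. Its $j$th largest eigenvalue therefore lies in $[\frac34D_{jj},\frac54D_{jj}]$, so its spectrum is simple.

Since the set is simply connected, there is a smooth orthogonal matrix $V(D,E)$ of eigenvectors, in decreasing order of eigenvalue, with $V(D,0)=I$. Put

$$
B'=B(I+E)^{1/2}V(D,E).
$$

Then $B'B'^\top=\nabla^2g'$, and $B'^\top GB'$ is diagonal with decreasing entries $\lambda'_j$.

The pairs $(D(x),E(x))$ stay in a compact subset of the domain of $V$, so the new family is tame. The functions $u_1$ and $u_2$ at $x$ use only values of $B$ within distance $h\sqrt d$ of $x$. The map thus has range $\tau$.

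**The change in separation.** Fix a point, and write $\lambda_S=\prod_{i\in S}\lambda_i$. Summing the principal minors of $D^{1/2}(I+E)D^{1/2}$ gives

$$
\frac{e_j(\lambda')}{e_j(\lambda)}=\sum_{|S|=j}\pi_j(S)\det(I+E_S),\qquad
\pi_j(S)=\frac{\lambda_S}{e_j(\lambda)} .
$$

The weights $\pi_j$ sum to one. Every $S\ne[j]$ of size $j$ has $\lambda_S\le\lambda_{[j]}/\Gamma$, so $\pi_j([j])\ge1-2^d/\Gamma$.

All diagonal entries of $E^{(1)}$ equal $s+t$. By (B.4), for $|S|=j$,

$$
\log\det(I+E_S)=j\delta(s+t)+\delta^2y_S+O(\delta^3),\qquad
y_S=\operatorname{tr}E^{(2)}_S-\tfrac12\big\|E^{(1)}_S\big\|_F^2=O(1).
$$

The first-order term does not depend on $S$, so it factors out of the average. For $0\le j\le d$, we obtain

$$
\log\frac{e_j(\lambda')}{e_j(\lambda)}=j\delta(s+t)+\delta^2y_{[j]}+O(\delta^2/\Gamma+\delta^3).
$$

The term linear in $j$ cancels in $\nu_j$, which leaves

$$
\nu'_j-\nu_j=\delta^2\big(2y_{[j]}-y_{[j-1]}-y_{[j+1]}\big)+O(\delta^2/\Gamma+\delta^3). \tag{B.5}
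$$

We now evaluate the bracket. Let $T_j=\sigma_1+\dots+\sigma_j$. Then

$$
\big\|E^{(1)}_{[j]}\big\|_F^2=j^2(s^2+t^2)+2st\,T_j^2,
$$

and

$$
2T_j^2-T_{j-1}^2-T_{j+1}^2=2T_j(\sigma_j-\sigma_{j+1})-2=4k\,\mathbf 1\{j=k\}-2 .
$$

So $E^{(1)}$ contributes $(s+t)^2-4k\,st\,\mathbf 1\{j=k\}$ to the bracket.

Next, $(m+n\sigma_j)^2-(m+n\sigma_{j+1})^2=4mn\,\mathbf 1\{j=k\}$. By (B.1), the contribution of $E^{(2)}$ is

$$
E^{(2)}_{jj}-E^{(2)}_{j+1,j+1}=w\,\mathbf 1\{j=k\}.
$$

For $j\ne k$, the bracket is thus $(s+t)^2\ge0$. For $j=k$, it is

$$
(s+t)^2-4k\,st+w=\tfrac12(s^2+1)(t^2+1)\ \ge\ \tfrac12 .
$$

The constant in (B.5) depends only on $d$. We can therefore fix $\Gamma$ large and $\delta$ small, in terms of $d$ alone, so that the error term is at most $\delta^2/(4d)$. ∎

## Appendix C: Lower Bound

*Proof of Theorem 4.1.* Put $n=2N$ and $\beta=L/8$. Let $q\in(0,1)$ solve $\beta(1-q)^2=2\mu q$, so that $q\ge1-4/\sqrt\kappa$. Draw a uniformly random orthonormal system $v_1,\dots,v_n$ in $\mathbb R^d$. For a small $c\in(0,1)$, define

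$$
\omega(x)=c\sqrt{1+\|x\|^2},\qquad \psi_v(x)=\tfrac12\big(|\langle v,x\rangle|-\omega(x)\big)_+^2,
$$

and

$$
F(x)=\mu\|x\|^2+\beta\left[\tfrac12\langle v_1,x\rangle^2-\langle v_1,x\rangle+\sum_{i=1}^{n-1}\psi_{v_i-v_{i+1}}(x)+(1-q)\psi_{v_n}(x)\right].
$$

For $t\le N$, obtain $F_t$ from $F$ by deleting the last term and the summands with $i\ge t$. Then $F_t$ depends only on $v_1,\dots,v_t$.

**Smoothness and convexity.** We have $\|\nabla\omega\|\le c$ and $\|\nabla^2\omega(x)\|\le c/\sqrt{1+\|x\|^2}$. The gradient of $\psi_v$ is locally Lipschitz. Almost everywhere, its Hessian is either zero or

$$
(\pm v-\nabla\omega)(\pm v-\nabla\omega)^\top-\big(|\langle v,x\rangle|-\omega\big)\nabla^2\omega ,
$$

where the second case occurs when $|\langle v,x\rangle|>\omega$. For $\|v\|\le\sqrt2$, this matrix is within $6c$ of $vv^\top$. Also,

$$
v_1v_1^\top+\sum_{i<n}(v_i-v_{i+1})(v_i-v_{i+1})^\top+(1-q)v_nv_n^\top\preceq4I .
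$$

If $6n\beta c\le\mu$, the Hessians of $F$ and of every $F_t$ lie between $\mu I$ and $(3\mu+L/2)I$ almost everywhere. All these functions therefore belong to $\mathcal F_{\mu,L}$.

Let $\mathcal T$ be the map of Theorem 4.2 with $\epsilon=c$ and $\rho=c/8$. The hard function is $\mathcal TF$. By its explicit construction, its derivatives depend measurably on the $v_i$.

**The minimizer.** At $c=0$, the function $F$ is quadratic. The equation for $q$ shows that its gradient vanishes at $\bar x=\sum_{i=1}^nq^iv_i$.

For $c>0$ and $\|v\|\le\sqrt2$, we have $\|\nabla\psi_v(x)-\langle v,x\rangle v\|\le3\omega(x)$. Since $\mathcal TF$ is $\mu/2$-strongly convex, its minimizer satisfies

$$
\|x_\star-\bar x\|\le\frac2\mu\big(3n\beta\,\omega(\bar x)+c\big). \tag{C.1}
$$

This tends to zero with $c$, uniformly in $d$ and in the $v_i$.

**Each query reveals one direction.** Run the algorithm while answering its $t$th query $x_t$ with the derivatives of $\mathcal TF_t$. Call its output $x_{N+1}$. Then $x_t$ depends only on the random seed and on $v_1,\dots,v_{t-1}$.

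Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Markov's inequality gives

$$
\Pr\big[\,|\langle v_j,x_t\rangle|>\omega(x_t)/8\,\big]\le\frac{64}{c^2(d-n)} .
$$

For $d\ge n+6400n^2/c^2$, a union bound shows that with probability at least $0.99$,

$$
|\langle v_j,x_t\rangle|\le\omega(x_t)/8\qquad\text{for all }t\le N+1\text{ and }t\le j\le n. \tag{C.2}
$$

Assume (C.2), and let $t\le N$ and $y\in\mathbb B(x_t,c/8)$. Then $|\langle v_j,y\rangle|\le\omega(x_t)/4$ for $j\ge t$, while $\omega(y)\ge\omega(x_t)/2$. Every term deleted from $F_t$ thus vanishes at $y$, so $F=F_t$ on this ball.

By Theorem 4.2(ii), $\mathcal TF$ and $\mathcal TF_t$ have the same derivatives at $x_t$. By induction on $t$, the simulated run is the true run on $\mathcal TF$, and $\hat x=x_{N+1}$.

**The error.** Let $P$ project onto the span of $v_{N+1},\dots,v_{2N}$. Then

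$$
\|P\bar x\|^2=q^{2N}\sum_{i=1}^Nq^{2i}\ge\tfrac12q^{2N}\|\bar x\|^2 .
$$

By (C.2), $\|P\hat x\|\le\sqrt n\,c\,(1+\|\bar x\|+\|\hat x-\bar x\|)$. Combining these with $\|\hat x-\bar x\|\ge\|P\bar x\|-\|P\hat x\|$ yields

$$
(1+\sqrt n\,c)\,\|\hat x-\bar x\|\ \ge\ \frac{q^N}{\sqrt2}\|\bar x\|-\sqrt n\,c\,(1+\|\bar x\|).
$$

Choose $c$ small in terms of $N$, $\mu$ and $L$, before choosing $d$. Together with (C.1), this gives $x_\star\ne0$ and $\|\hat x-x_\star\|\ge\frac12q^N\|x_\star\|$. ∎

## Appendix D: No Stray Eigenvalue

We use the schedule of small and large steps from Oymak (2021) and Kelner et al. (2022). Shifting an operator to the middle of its spectral gap is a classical device (Dolph, 1949). We also use Hadamard's global inverse theorem: a $C^1$ map of $\mathbb R^d$ whose Jacobian everywhere has an inverse of norm at most $C$ is a bijection with a $C$-Lipschitz inverse.

*Proof of Proposition 4.7.* Write the bands as $[m,a]$ and $[b,M]$, so that $a\le3m$ and $M\le3b$. We may assume that $M/a$ exceeds a large absolute constant, since otherwise ordinary gradient descent suffices.

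Hadamard's theorem, applied to $x\mapsto\nabla f(x)-\frac{a+b}2x$, gives $\|\Delta g-\frac{a+b}2\Delta x\|\ge\frac{b-a}2\|\Delta x\|$. Here $\Delta x$ is the difference of any two points and $\Delta g$ is the difference of their gradients. Squaring and rearranging gives

$$
\langle\Delta g,\Delta x\rangle\le\|\Delta g\|^2/b+a\|\Delta x\|^2 . \tag{D.1}
$$

**Small steps.** Run $x_{t+1}=x_t-g_t/M$, where $g_t=\nabla f(x_t)$. Put

$$
R=\|x_0-x_\star\|,\qquad E_t=\|g_t\|^2,\qquad A_n=\frac1n\sum_{t<n}E_t .
$$

Cocoercivity gives $\langle g_t,g_{t+1}\rangle\ge E_{t+1}$. Hence $E_t$ and $A_n$ are nonincreasing, and $f(x_t)-f(x_{t+1})\ge E_{t+1}/M$ by convexity.

The standard analysis of gradient descent shows that $\|x_t-x_\star\|$ is nonincreasing and that $f(x_t)-f(x_\star)\le MR^2/(2t)$. Summing the decrease over the second half of the run gives $E_n=O(M^2R^2/n^2)$.

By convexity and $\langle g_n,g_t\rangle\le(E_n+E_t)/2$,

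$$
M\langle g_0-g_n,x_0-x_n\rangle\ \ge\ M\big(f(x_0)-f(x_n)\big)-\sum_{t<n}\langle g_n,g_t\rangle\ \ge\ \frac n2(A_n-E_n)-E_0 .
$$

By (D.1) and $\|x_0-x_n\|^2\le n^2A_n/M^2$, the left side is at most $12E_0+an^2A_n/M$. Therefore

$$
A_n-E_n\le\frac{26E_0}n+\frac{2an}MA_n . \tag{D.2}
$$

Since $A_n-A_{n+1}=(A_n-E_n)/(n+1)$, it follows that

$$
A_n-A_{n+1}\le\frac{26E_0}{n(n+1)}+\frac{2a}MA_n .
$$

Let $r=312$ and $p=\lfloor M/(4a)\rfloor\ge r$. Summing over $r\le n<p$ gives $A_r\le2A_p+52E_0/r$. Inequality (D.2) gives $A_p\le2E_p+52E_0/p$. Thus

$$
E_r\le A_r\le\frac{156}rE_0+4E_p\le\frac12E_0+O(m^2R^2).
$$

Initially $E_0\le M^2R^2$. After $O(\log\kappa)$ blocks of $r$ steps, we therefore reach a point $x$ with $\|x-x_\star\|\le R$ and $\|\nabla f(x)\|\le CmR$, for an absolute constant $C\ge2$.

**One large step.** Take a step of size $\gamma=1/(C^2m)$. Strong convexity gives

$$
\|x-\gamma\nabla f(x)-x_\star\|^2\le(1-2\gamma m)R^2+\gamma^2C^2m^2R^2=(1-C^{-2})R^2 .
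$$

Repeating this cycle $O(\log(1/\epsilon))$ times completes the proof. ∎
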